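# A Waterbed Effect for the Weighted SVD in Subspace Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite sample guarantees for subspace identification methods (SIMs) rest on a robustness condition: the weighted error of the Hankel-like matrix must be small compared with the least nonzero weighted singular value. We determine how much the choice of weights can relax this condition. We consider SISO output-error systems of fixed order $n\ge3$ with white Gaussian input, time constants at most $\tau$, impulse response of $\ell_1$ norm at most $1/4$, and $H_2$ distance at least $\gamma$ from all systems of lower order. We take $\tau$ large and $N\ge\tau^{10}$ samples, and bound the horizons and the conditioning of the weights by $N^{1/9}$.

First, all weights obey a Bode-type integral inequality that trades fast modes against slow ones. Hence no deterministic weights meet the condition on the whole class unless $N\gamma^2\gtrsim\sqrt\tau$, although a least-squares fit reaches $H_2$ error $\gamma/4$ once $N\gamma^2\gtrsim\log^2N$. Second, a diagonal taper attains the $\sqrt\tau$ bound up to a power of $\log N$. The proof uses an $H_2$ counterpart of the Adamjan–Arov–Krein theorem. Third, on one explicit system, five classical weightings need $N\gamma^2\gtrsim\tau^{1-1/(4n-6)}$ for every admissible choice of horizons. Below that level, one of the two estimated subspaces is wrong by a constant angle. The lower bounds concern the SVD step, not the system matrices computed from it.

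## I. Introduction

A SIM consists of a regression, a weighted singular value decomposition (SVD), and a realization step. Its variants differ largely in the two weighting matrices of the SVD [2]. He, Ziemann, Rojas, Qin and Hjalmarsson [1] proved finite sample bounds that allow general weights. Their bounds on the system matrices assume that a noise-to-signal ratio $\kappa$ is at most $1/4$. Their simulations show that the number of samples needed for this depends on the weights, and they leave the best choice open. We solve this design problem in the minimax sense, up to logarithmic factors, for a class of output-error systems.

### A. Related Work

Classical studies of the weights concern asymptotic variance [3], [4]. They describe the estimator after the signal singular values have separated from the noise. Finite sample analyses of the unweighted SVD [5]–[7] use conditions like $\kappa\le1/4$, and [8] sharpens the bound on the unweighted Hankel error. The sensitivity of SVD-based realization is studied in [9]. We know of no earlier lower bound on $\kappa$ that covers general weights.

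Some systems are hard for every estimator [10], but ours are not. A sequence obeying an unknown recurrence of fixed order can be denoised at a nearly parametric rate [11], and our Proposition 1 is an elementary result of that kind.

Weights that make the Frobenius norm of a Hankel matrix match the Euclidean norm of its sequence were studied in [12], [13], and our taper is of this type. Weighted Hankel matrices are also classical in operator theory [14]. The Adamjan–Arov–Krein (AAK) theorem [15] identifies unweighted Hankel singular values with approximation errors in the Hankel norm. Its weighted extension [16] needs a contractive backward shift, which our taper does not provide. Hankel operators give lower bounds on $H_2$ approximation errors in [17], [18]. We need a two-sided bound that is uniform in the poles. Our proof of it follows Sarason's interpolation approach [19] and, as in [17], uses an auxiliary outer function.

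### B. Contributions

The following statements hold for the systems and designs specified in Section II.

(1) We prove an integral inequality for the weights and deduce that every deterministic design needs $N\gamma^2\gtrsim\sqrt\tau$ to achieve $\kappa\le1/4$ (Theorems 1 and 2). The mechanism is Jensen's inequality, as in Bode's sensitivity integral [20].

(2) We give one system on which OKID, N4SID, MOESP, IVM and CVA weights all need $N\gamma^2\gtrsim\tau^{1-1/(4n-6)}$, even if the horizons are chosen from the data (Theorem 3).

(3) We show that a tapered Hankel singular value determines the $H_2$ distance to lower-order systems within a factor $5n^{7/2}$ (Theorem 4). The taper achieves $\kappa\le1/4$ once $N\gamma^2\gtrsim\sqrt\tau\log^{5/2}N$ (Theorem 5).

### C. Structure

Sections II and III state the problem and recall the algorithm. Section IV treats the regression, Section V the lower bounds, and Section VI the taper. Section VII discusses the scope of the results, and Section VIII concludes. Proofs are in the appendices.

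### D. Notations

(1) For matrices, $\|\cdot\|$ is the spectral norm, $\sigma_j$ the $j$th largest singular value, and $\operatorname{cond}$ the condition number. Sequences are indexed from $0$, and $\iota=(1,0,0,\dots)$.

(2) We write $\mathsf H(g)=(g_{i+j})_{i,j\ge0}$, with leading $f\times p$ block $\mathsf H_{fp}(g)$. The *order* of $g$ is the rank of $\mathsf H(g)$.

(3) The constants $c,\tau_0,N_0$, and those hidden in $\lesssim$, depend only on $n$ and the failure probability $\delta$. The notation $\tilde O$ also hides a factor $\log^2N$.

(4) For $|\lambda|<1$, put
$$b_\lambda(z)=\frac{z-\lambda}{1-\bar\lambda z},\qquad k_\lambda(z)=\frac{(1-|\lambda|^2)^{1/4}}{(1-\bar\lambda z)^{1/2}}.$$
Given $\lambda_1,\dots,\lambda_m$ and $b=\prod_j b_{\lambda_j}$, the Takenaka functions $t_j=k_{\lambda_j}^2\prod_{i<j}b_{\lambda_i}$ form an orthonormal basis of $H^2\ominus bH^2$. This space consists of the functions $P(z)/\prod_j(1-\bar\lambda_jz)$ with $\deg P<m$.

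## II. Problem Formulation

### A. Models and Assumptions

Consider the minimal SISO system of order $n$
$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+e_k,\qquad x_1=0,$$
where all $u_k,e_k$ are independent $\mathcal N(0,1)$ variables. This is the model of [1] with zero Kalman gain. We identify the system with its impulse response $g_j=CA^jB$.

**Definition 1.** The *margin* $\mu(g)$ is the infimum of $\|g-g'\|_2$ over real $g'\in\ell_2$ of order at most $n-1$. For $\tau\ge2$, put $r=1-1/\tau$. The class $\mathcal G_n(\tau,\gamma)$ consists of the systems of order $n$ with poles of modulus at most $r$, with $\|g\|_1\le1/4$, and with $\mu(g)\ge\gamma$.

Thus $N\gamma^2$ measures, in units of the noise variance, the evidence for the $n$th state.

A *design* consists of horizons $f,p$ and invertible real weights $W_1\in\mathbb R^{f\times f}$, $W_2\in\mathbb R^{2p\times2p}$. We write $h=f+p$.

**Assumption 1.** We have $N\ge\tau^{10}$, and the design is *admissible*:
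$$f,p\ge n,\qquad h\le N^{1/9},\qquad \operatorname{cond}(W_1)\operatorname{cond}(W_2)\le N^{1/9}.$$

For comparison, the past horizon and the condition numbers in [1] grow at most logarithmically in $N$.

### B. Problem Formulation

Let $\hat{\mathcal H}$ be the estimate of the Hankel-like matrix $\mathcal H$ described below. The robustness condition of [1] is
$$\kappa:=\frac{\|W_1(\hat{\mathcal H}-\mathcal H)W_2\|}{\sigma_n(W_1\mathcal HW_2)}\le\frac14. \tag{1}$$

**Problem 1.** How large must $N\gamma^2$ be for some design to satisfy (1) with high probability on every system in $\mathcal G_n(\tau,\gamma)$? Do the classical weights achieve this value?

## III. A Recap of Subspace Identification Methods

### A. Step 1: Regression

For $1\le k\le N$ and $0\le i<f$, let
$$z(k)=(y_{k+p-1},\dots,y_k,u_{k+p-1},\dots,u_k)^\top,\qquad \phi_i(k)=(z(k)^\top,u_{k+p},\dots,u_{k+p+i})^\top.$$
As in [1], we use PARSIM [21]. It regresses $y_{k+p+i}$ on $\phi_i(k)$, and row $i$ of $\hat{\mathcal H}$ is the coefficient of $z(k)$. The target is the product of the extended observability and controllability matrices,
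$$\mathcal H=\mathcal H(g)=\Gamma_fL_p=\begin{bmatrix}0&\mathsf H_{fp}(g)\end{bmatrix}.$$

### B. Step 2: Weighted SVD

Let $\hat U\hat\Lambda\hat V^\top$ be the rank-$n$ truncated SVD of $W_1\hat{\mathcal H}W_2$. Put $\hat\Gamma=W_1^{-1}\hat U\hat\Lambda^{1/2}$ and $\hat L=\hat\Lambda^{1/2}\hat V^\top W_2^{-1}$. Step 3 computes the system matrices from these factors.

Let $S_z$ be the sample covariance of $z(k)$. Let $S_{z|u}$ and $S_{y|u}$ be those of $z(k)$ and of the $f$ future outputs after projecting out the $f$ future inputs. The *classical weights* [1, Table I] are:

| Method | $W_1$ | $W_2$ |
|---|---|---|
| OKID | $I$ | $I$ |
| N4SID | $I$ | $S_z^{1/2}$ |
| MOESP | $I$ | $S_{z\mid u}^{1/2}$ |
| IVM | $S_{y\mid u}^{-1/2}$ | $S_{z\mid u}S_z^{-1/2}$ |
| CVA | $S_{y\mid u}^{-1/2}$ | $S_{z\mid u}^{1/2}$ |

A large $\kappa$ forces a large error in the output of Step 2.

**Lemma 1.** For every design,
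$$\frac{\kappa-1}{2}\le\frac{\|W_1(\hat\Gamma\hat L-\mathcal H)W_2\|}{\sigma_n(W_1\mathcal HW_2)}\le2\kappa.$$

*Proof:* See Appendix A.

### C. Roadmap Ahead

The following heuristic explains the exponent. Take identity weights and $h\le\tau$, with $f=p$. The noise has norm about $\sqrt{h/N}$. A fast mode of energy $\gamma^2$ has singular value about $\gamma$, and a slow one about $\gamma h/\sqrt\tau$. Detecting both requires $N\gamma^2\gtrsim\max(h,\tau/h)\ge\sqrt\tau$.

We first show that the regression error is close to a random Hankel matrix. We then prove that no weighting avoids this conflict, and that a taper prevents it from worsening with the order.

## IV. Finite Sample Structure of the Regression Error

Extend $u,e$ to i.i.d. sequences on $\mathbb Z$. Let $\bar y_t=e_t+\sum_{j\ge0}g_ju_{t-1-j}$ be the stationary output, and let $\Sigma$ be the covariance of $z(k)$ with $\bar y$ in place of $y$. For $l\ge0$, define
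$$(\xi_l,\eta_l,\bar\eta_l)=\frac1{\sqrt N}\sum_{t=1}^Ne_t\,(u_{t-1-l},\,e_{t-1-l},\,\bar y_{t-1-l}),$$
$$Z=\begin{bmatrix}\mathsf H_{fp}(\eta)&\mathsf H_{fp}(\xi)\end{bmatrix},\qquad \bar Z=\begin{bmatrix}\mathsf H_{fp}(\bar\eta)&\mathsf H_{fp}(\xi)\end{bmatrix}.$$
The variables $\xi_l,\eta_l$ are centered and uncorrelated, with unit variance.

**Lemma 2.** Let $g\in\mathcal G_n(\tau,\gamma)$ and $N\ge\max(\tau^{10},N_0)$. With probability at least $1-1/N$, the following hold for all admissible horizons simultaneously.

(a) If $\|g\|_1\sum_{l\ge p}|g_l|\le N^{-7/9}$, then $\|\sqrt N(\hat{\mathcal H}-\mathcal H)-\bar Z\Sigma^{-1}\|\le N^{-1/7}$.

(b) If $\|g\|_1\le N^{-7/18}$, then $\|\sqrt N(\hat{\mathcal H}-\mathcal H)-Z\|\le N^{-1/7}$, and every classical weight satisfies $\|W-I\|\le N^{-1/3}$.

*Proof:* See Appendix A.

The regression itself retains enough information to learn the system. Let $\tilde g$ be the input part of the first row of $\hat{\mathcal H}$, padded with zeros. Let $\hat g$ be a closest sequence to $\tilde g$ in $\ell_2$ among real sequences of order at most $n$ with poles of modulus at most $r$.

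**Proposition 1.** Let $g\in\mathcal G_n(\tau,\gamma)$, $N\ge\max(\tau^{10},N_0)$ and $f=p=\lceil6\tau\log N\rceil$. With probability at least $1-2/N$,
$$\|\hat g-g\|_2\lesssim\frac{\log N}{\sqrt N}.$$

*Proof:* See Appendix A.

## V. Limits of the Weighted SVD

### A. An Integral Constraint on the Weights

For deterministic weights, put $M=W_1ZW_2$ and
$$V=\max\{\|\mathbb EMM^\top\|,\|\mathbb EM^\top M\|\},\qquad J(w)=\frac{V\|w\|_2^2}{\|W_1\mathcal H(w)W_2\|^2}.$$
The cost $J(w)$ is the value of $N\|w\|_2^2$ at which the weighted signal of a mode $w$ reaches the noise level $\sqrt{V/N}$.

Our fast mode is the delay $\iota$. For $\lambda=re^{\mathrm i\omega}$ with $0<\omega<\pi$, our slow mode is the resonance
$$w^\omega_k=2\operatorname{Re}\left[\frac{(1-r^2)(1-\lambda^2)}{\lambda-\bar\lambda}\lambda^k\right]. \tag{2}$$

**Theorem 1.** For all $f,p\ge2$, all invertible deterministic weights and all $0<r<1$,
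$$\log J(\iota)+\frac1\pi\int_0^\pi\log J(w^\omega)\,d\omega\ \ge\ \log\frac{r^2(1+r^2)}{4(1-r^2)}. \tag{3}$$

*Proof:* See Appendix B.

The right side is $\log\tau+O(1)$, whatever the design. A low cost for the fast mode therefore forces a high average cost for the slow modes.

### B. A Lower Bound for All Weights

**Theorem 2.** Let $n\ge3$, $0<\delta<1$, $\tau\ge\tau_0$, $N\ge\tau^{10}$ and $0<N\gamma^2\le\tau$. For every admissible deterministic design there is $g\in\mathcal G_n(\tau,\gamma)$ such that, with probability at least $1-\delta$,
$$\kappa^2\ge c\,\frac{\sqrt\tau}{N\gamma^2}.$$

*Proof:* See Appendix B.

**Remark 1.** The systems in the proof differ only in the frequency $\omega$, so the design may depend on everything else. The bound also covers random weights whenever $W_1^\top W_1$ and $W_2W_2^\top$ lie within a factor $2$, in the semidefinite order, of those of a fixed admissible design. Such a change alters $\kappa$ by at most a factor $4$.

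### C. The Classical Weights

Let $\theta_\Gamma$ be the largest principal angle between the ranges of $W_1^{-1}\hat U$ and $\Gamma_f$. Let $\theta_L$ be that between the ranges of $W_2^{-\top}\hat V$ and $L_p^\top$.

**Theorem 3.** Let $n\ge3$, $0<\delta<1$, $\tau\ge\tau_0$, $N\ge\tau^{10}$ and $0<N\gamma^2\le\tau$. Put $\alpha=1-1/(4n-6)$. For a constant $c_0$ depending only on $n$, the system
$$g_k=\frac\gamma{c_0}\Big(\iota_k+\frac1{\sqrt\tau}\sum_{j=1}^{n-1}(1-j/\tau)^k\Big) \tag{4}$$
belongs to $\mathcal G_n(\tau,\gamma)$ and has the following properties.

(a) With probability at least $1-\delta$, all admissible horizons and all classical weights simultaneously satisfy
$$\kappa^2\ge c\,\frac{\tau^\alpha}{N\gamma^2}.$$

(b) Fix admissible horizons and a classical pair of weights. If $N\gamma^2\le c\tau^\alpha$, then $\theta_\Gamma+\theta_L\ge c$ with probability at least $1-\delta$.

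*Proof:* See Appendix C.

Already for three states, $\alpha=5/6$.

## VI. A Weighting That Attains the Lower Bound

### A. Tapered Hankel Singular Values

Let $d_i^2=4^{-i}\binom{2i}{i}$, so that $\sum_i d_i^2z^i=(1-z)^{-1/2}$ and $d_i\asymp(i+1)^{-1/4}$. Squaring the series gives $\sum_{i+j=k}d_i^2d_j^2=1$. With $D_\infty=\operatorname{diag}(d_0,d_1,\dots)$, it follows that
$$\|D_\infty\mathsf H(g)D_\infty\|_F=\|g\|_2. \tag{5}$$

Identity (5) alone does not bound the last singular value from below, because a nearby matrix of lower rank need not have Hankel structure. The next theorem does.

**Theorem 4.** Every real $g\in\ell_2$ of order $n\ge1$ satisfies
$$\frac{\mu(g)}{5n^{7/2}}\le\sigma_n\big(D_\infty\mathsf H(g)D_\infty\big)\le\mu(g).$$

*Proof:* See Appendix D.

The poles may be repeated, clustered, or arbitrarily close to the unit circle.

### B. Finite Sample Guarantee

Choose
$$f=p=\lceil6\tau\log N\rceil,\qquad W_1=D:=\operatorname{diag}(d_0,\dots,d_{p-1}),\qquad W_2=\operatorname{diag}(D,D). \tag{6}$$
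Let $X$ be the input block of $\hat\Gamma\hat L$. Define $\check g_k=\sum_{i+j=k}d_i^2d_j^2X_{ij}$ for $k<p$, and $\check g_k=0$ otherwise.

**Theorem 5.** Let $N\ge\max(\tau^{10},N_0)$ and $N\gamma^2\ge1$. The design (6) is admissible. For each $g\in\mathcal G_n(\tau,\gamma)$, with probability at least $1-2/N$,
$$\kappa^2\lesssim\frac{\sqrt\tau\log^{5/2}N}{N\gamma^2},\qquad \|\check g-g\|_2^2\lesssim\frac{\sqrt\tau\log^{5/2}N}{N}.$$

*Proof:* See Appendix E.

## VII. Discussions

### A. What the Bounds Say About the Design

*1) Weights.* Theorems 2 and 5 answer Problem 1 up to a factor $\log^{5/2}N$. When $N$ is polynomial in $\tau$, Proposition 1 shows that the least-squares fit needs polynomially less signal energy than the best deterministic weighting needs for (1). That weighting in turn needs polynomially less than the classical ones.

*2) Horizons.* A sweet spot for the past horizon is observed in [1]. For the system (4), even the best admissible pair of horizons loses the factor $\tau^\alpha$. Short horizons cannot resolve the slow poles, and long ones bury the fast pole in noise.

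*3) Analysis.* By Lemma 1 and Theorem 3(b), these losses occur in the output of the SVD. A sharper perturbation bound cannot remove them.

### B. Limitations

The lower bounds use weak systems. The exponents $10$ and $1/9$ come from the crude estimates in Lemma 2 and are not optimized. Theorem 2 does not cover weights built from a pilot estimate of the slow frequency. We prove no lower bound on the final system matrices, and we do not claim that $\alpha$ is sharp for fixed $n$.

## VIII. Conclusion

On the class $\mathcal G_n(\tau,\gamma)$ and under Assumption 1, the best deterministic weighting meets the robustness condition at $N\asymp\sqrt\tau/\gamma^2$, up to logarithmic factors. An integral constraint rules out anything better, and an explicit taper attains this value. The classical weights need a power of $\tau$ that tends to one as the order grows.

## Appendix A: Truncation and Regression Errors

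Lemmas 3–6, used throughout the appendices, are in Appendix F.

### A. Proof of Lemma 1

Put $Q=W_1\mathcal HW_2$ and $E=W_1(\hat{\mathcal H}-\mathcal H)W_2$. Let $Q_n$ be the rank-$n$ truncation of $Q+E$, and put $\epsilon=\|Q_n-Q\|$. We have $\|Q+E-Q_n\|=\sigma_{n+1}(Q+E)\le\|E\|$, so $\epsilon\le2\|E\|$. Also $\sigma_{n+1}(Q+E)\le\sigma_n(Q_n)\le\sigma_n(Q)+\epsilon$, so $\|E\|\le\sigma_n(Q)+2\epsilon$. ∎

### B. Proof of Lemma 2

Put $\ell=\|g\|_1$ and $\ell_p=\sum_{l\ge p}|g_l|$. In both cases of the lemma, $\ell\ell_p\le N^{-7/9}$, and hence $\ell_p\le N^{-7/18}$.

The sample averages below are quadratic in Gaussian variables, and there are polynomially many of them. By Lemma 3(a), with probability at least $1-1/N$, each is at most a constant times $\log N$ times its $L^2$ norm.

If $a,a'$ are obtained from $u$ or $e$ through filters with $\ell_1$ norms $\ell_a,\ell_{a'}$, then
$$\operatorname{Var}\Big(\frac1N\sum_{k=1}^Na_{k+s}a'_{k+s'}\Big)\le\frac{2\ell_a^2\ell_{a'}^2}N. \tag{A.1}$$
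This is immediate for pure delays, and the general case follows from the triangle inequality in $L^2$.

Let $\Theta_i$ be the true coefficient vector of regression $i$. It assigns $g_l$ to $u_{k+p+i-1-l}$ for $0\le l<p+i$, and zero to the other regressors. The estimation error is $c_i\hat\Sigma_i^{-1}$, where
$$c_i=\frac1N\sum_k\big(y_{k+p+i}-\Theta_i\phi_i(k)\big)\phi_i(k)^\top,\qquad \hat\Sigma_i=\frac1N\sum_k\phi_i(k)\phi_i(k)^\top.$$

*Step 1 (Transients).* By Lemma 4,
$$\sum_{t\ge1}\|\bar y_t-y_t\|_{L^2}\le\sum_j(j+1)|g_j|\lesssim\tau^{3/2}.$$
Replacing $y$ by $\bar y$ therefore changes each entry of $c_i$, and each sample covariance, by $\tilde O(\tau^{3/2}/N)=\tilde O(N^{-7/9})$. We make this replacement.

*Step 2 (Correlations).* The residual is now
$$e_{k+p+i}+\sum_{l\ge p+i}g_lu_{k+p+i-1-l}.$$
The second term involves only inputs before time $k$. Its covariance with each regressor is at most $\ell\ell_p$ in modulus. By (A.1), it contributes $\tilde O(N^{-7/9})$ to each entry of $c_i$.

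The first term contributes centered entries of size $\tilde O(N^{-1/2})$. Shifting their summation range to $t=1,\dots,N$ changes at most $2h$ martingale differences, at a cost $\tilde O(\sqrt h/N)$. Hence the $z$-part of $\sqrt Nc_i$ equals row $i$ of $\bar Z$, up to $\tilde O(N^{-5/18})$ per entry.

*Step 3 (Inversion).* By (A.1), $\hat\Sigma_i-\operatorname{diag}(\Sigma,I)$ has entries $\tilde O(N^{-1/2})$.

For a $2\times2$ array $Y$ of $p\times p$ blocks, let $|Y|_{\rm d}$ be the sum, over all diagonals of all four blocks, of the largest modulus on that diagonal. This norm is submultiplicative and dominates $\|Y\|$. The Toeplitz structure of $\Sigma$ and a Neumann series give
$$|\Sigma-I|_{\rm d}\le2\ell+\ell^2\le\tfrac9{16},\qquad|\Sigma^{-1}|_{\rm d}\le4. \tag{A.2}$$
Thus $\|\hat\Sigma_i^{-1}-\operatorname{diag}(\Sigma^{-1},I)\|=\tilde O(hN^{-1/2})$. Summing over the rows gives
$$\|\sqrt N(\hat{\mathcal H}-\mathcal H)-\bar Z\Sigma^{-1}\|_F=\tilde O(hN^{-5/18}+h^2N^{-1/2})=\tilde O(N^{-1/6}).$$
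This proves (a).

In case (b), we have $\|\bar Z-Z\|_F=\tilde O(h\ell)$, $\|\bar Z\|_F=\tilde O(h)$ and $\|\Sigma^{-1}-I\|\lesssim\ell$. Hence $\|\bar Z\Sigma^{-1}-Z\|=\tilde O(N^{-5/18})$, which gives the first claim.

The sample covariance of $(y_{k+s},u_{k+s})_{0\le s<h}$ is within $\tilde O(\ell+hN^{-1/2})=\tilde O(N^{-7/18})$ of $I$. So are its principal submatrices and their Schur complements, which include $S_z$, $S_{z|u}$ and $S_{y|u}$. This gives the second claim. ∎

### C. Proof of Proposition 1

For $N\ge N_0$ the horizons are admissible, and Lemma 4 gives $\sum_{l\ge p}|g_l|\le1/N$. By Lemma 2(a), $\sqrt N(\tilde g-g)$ is within distance $1$ of the input part $\rho$ of the first row of $\bar Z\Sigma^{-1}$. That row has covariance $\Sigma^{-1}\preceq4I$.

The definition of $\hat g$ gives $\|\hat g-g\|_2^2\le2\langle\tilde g-g,\hat g-g\rangle$. The difference $\hat g-g$ lies in the span of $2n$ orthonormal Takenaka sequences. Therefore
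$$\sqrt N\|\hat g-g\|_2\le2\sqrt{2n}\,\big(1+\sup_t|\langle\rho,t\rangle|\big),$$
where $t$ ranges over Takenaka functions with at most $2n$ parameters, each of modulus at most $r$.

As a map into $H^2$, such a function is $O(\tau^2)$-Lipschitz in its parameters. A parameter net of mesh $1/N$ has $O(N^{4n})$ points. By Lemma 3(a), with probability at least $1-1/N$, we have $|\langle\rho,t\rangle|\lesssim\log N$ on the net and $\|\rho\|_2\lesssim\sqrt p\log N$. The discretization error is $O(\tau^2\sqrt p\log N/N)=O(1)$. ∎

## Appendix B: Lower Bounds for General Weights

Partial fractions show that (2) satisfies $b_\lambda(z)b_{\bar\lambda}(z)=r^2+\sum_kw_k^\omega z^{k+1}$. This all-pass function has a realization with an orthogonal system matrix. Both Gramians are then $I$, the state matrix is a contraction, and the input and output vectors have squared norm $1-r^4$. Consequently
$$\|w^\omega\|_2^2=1-r^4,\qquad|w_k^\omega|\le1-r^4,\qquad\sigma_2(\mathsf H(w^\omega))=1. \tag{B.1}$$

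### A. Proof of Theorem 1

Define the vector polynomials
$$F(z)=W_1(1,z,\dots,z^{f-1})^\top,\qquad G(z)=W_2^\top(0,\dots,0,1,z,\dots,z^{p-1})^\top.$$
Write $F(z)G(z)^\top=\sum_lM_lz^l$, so that $W_1\mathcal H(w)W_2=\sum_lw_lM_l$. Let $\langle\cdot\rangle_s$ denote the average over $|z|=s$.

Take $x=F(0)/\|F(0)\|$. Since $\xi,\eta$ are uncorrelated with unit variance, Parseval's identity gives
$$V\ge\mathbb E\|x^\top M\|^2\ge\sum_l\|x^\top M_l\|^2=\big\langle|x^\top F|^2\|G\|^2\big\rangle_1.$$
The functions $\log|x^\top F|^2$ and $\log\|G\|^2$ are subharmonic, so their circle averages increase with the radius. Jensen's inequality therefore yields
$$\log V\ge\log\|F(0)\|^2+\langle\log\|G\|^2\rangle_r.$$
The same argument for $M^\top$ yields $\log V\ge\log\|G(0)\|^2+\langle\log\|F\|^2\rangle_r$.

We have $J(\iota)=V/(\|F(0)\|^2\|G(0)\|^2)$. Adding the two inequalities gives
$$\log J(\iota)+\log V\ge\big\langle\log(\|F\|^2\|G\|^2)\big\rangle_r. \tag{B.2}$$

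By (2) and (B.1),
$$J(w^\omega)\ge\frac{V(1-r^4)\,|\lambda-\bar\lambda|^2}{4(1-r^2)^2\,|1-\lambda^2|^2\,\|F(\lambda)\|^2\|G(\lambda)\|^2}.$$
Over $0<\omega<\pi$, the average of $\log|1-\lambda^2|$ is $0$, and that of $\log|\lambda-\bar\lambda|$ is $\log r$. Since $F$ and $G$ have real coefficients, the half-circle averages of their log-norms equal the full-circle averages. Taking logarithms, averaging, and applying (B.2) proves (3). ∎

### B. Proof of Theorem 2

For $\tau\ge2$, the right side of (3) exceeds $\log(\tau/36)$. Hence some $\omega$ satisfies
$$\max\{J(\iota),J(w^\omega)\}\ge\sqrt\tau/6.$$
Put $v_k=\sum_{j=2}^{n-2}j^{-k}$, which is zero if $n=3$, and
$$g=\frac\gamma{c_0}\big(\iota+v+\sqrt\tau\,w^\omega\big).$$
Apply Lemma 5, using (B.1), with fixed part $\iota+v$ and slow part $\sqrt\tau w^\omega$. It shows that $g$ has order $n$ and $\mu(g)\ge\gamma$, for a suitable $c_0$ independent of $\omega$.

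By Lemma 4, $\|g\|_1\lesssim\gamma\sqrt\tau\le\tau/\sqrt N$, so $\|g\|_1\le N^{-7/18}$ for $\tau\ge\tau_0$. Thus $g\in\mathcal G_n(\tau,\gamma)$, and Lemma 2(b) applies.

Removing either the delay or the resonance leaves a system of order less than $n$. Since $\tau\|w^\omega\|_2^2\le4$, it follows that
$$\sigma_n(W_1\mathcal HW_2)^2\lesssim\frac{\gamma^2V}{\max\{J(\iota),J(w^\omega)\}}\lesssim\frac{\gamma^2V}{\sqrt\tau}. \tag{B.3}$$

For some deterministic unit vector $x$, one of $\|x^\top M\|^2$ and $\|Mx\|^2$ has mean $V$. Both are nonnegative quartic Gaussian polynomials. Lemma 3(b) gives $\|M\|^2\gtrsim V$ with probability at least $1-\delta/2$.

Since $\mathbb EZZ^\top=2pI$, we have $\sqrt V\ge\sigma_{\min}(W_1)\sigma_{\min}(W_2)$. After weighting, the remainder in Lemma 2(b) therefore has norm at most $N^{1/9-1/7}\sqrt V$. Hence
$$N\|W_1(\hat{\mathcal H}-\mathcal H)W_2\|^2\gtrsim V$$
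with probability at least $1-\delta$. Combine this with (B.3). ∎

## Appendix C: Proof of Theorem 3

Put $m=n-1$ and $w_k=\tau^{-1/2}\sum_{j=1}^m(1-j/\tau)^k$. Then $|w_k|\le m/\sqrt\tau$ and $\|w\|_2\le m$. The nonzero eigenvalues of $\mathsf H(w)/\sqrt\tau$ are those of the matrix $\big(1/(i+j-ij/\tau)\big)_{i,j=1}^m$. As $\tau\to\infty$, it tends to the positive definite Cauchy matrix $(1/(i+j))$.

Lemma 5 thus gives order $n$ and $\mu(g)\ge\gamma$ for a suitable $c_0$. As in Appendix B, $\|g\|_1\le N^{-7/18}$, so $g\in\mathcal G_n(\tau,\gamma)$ and Lemma 2(b) applies.

*Step 1 (Signal).* Removing the delay shows that $\sigma_n(\mathcal H)\lesssim\gamma$.

For a second bound, take the $(m-1)$-point Gauss quadrature rule for the counting measure on $\{1,\dots,m\}$. It has positive weights and nodes in $[1,m]$, and it is exact in degrees up to $2m-3$. The $(2m-2)$th derivative of $s\mapsto(1-s/\tau)^k$ is at most $(k/\tau)^{2m-2}$ in modulus on $[1,m]$. By Taylor's theorem, the rule produces a sequence $w'$ of order at most $m-1$ with
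$$|w_k-w'_k|\lesssim\tau^{-1/2}(h/\tau)^{2m-2},\qquad k<h.$$
Bound the corresponding $f\times p$ matrix in Frobenius norm and use $f\le h$. Together with the first bound, this gives
$$\sigma_n(\mathcal H)^2\lesssim\gamma^2\min\{1,\ p(h/\tau)^{4n-7}\}. \tag{C.1}$$

*Step 2 (Noise).* Given $e$, the vector $(\xi_l)_{l<N^{1/9}}$ is centered Gaussian. Its covariance entries are sample autocovariances of $e$. By Lemma 3(a), this covariance is at least $I/2$ with probability at least $1-1/N$. On that event,
$$\mathbb P\Big(\sum_{l<L}\xi_l^2\le cL\ \Big|\ e\Big)\le\mathbb P(\chi_L^2\le2cL)\le(6c)^{L/2}.$$
For small $c$, these probabilities sum over $L\ge1$ to at most $\delta/2$.

The first row and column of $\mathsf H_{fp}(\xi)$ show that $\|Z\|^2\ge\sum_{l<\max(f,p)}\xi_l^2$. Hence $\|Z\|^2\gtrsim h$ for all admissible horizons at once. Lemma 2(b) and (C.1) now give, with probability at least $1-\delta$,
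$$N\gamma^2\kappa^2\gtrsim\max\{h,(\tau/h)^{4n-7}\}\ge\tau^{(4n-7)/(4n-6)}.$$
This proves (a).

*Step 3 (Angles).* Let a matrix $Q$ have leading $n$-dimensional left and right singular subspaces $\mathcal U$ and $\mathcal V$. The component of $Q^\top x$ in $\mathcal V$ has norm at least $\sigma_n(Q)\|P_{\mathcal U}x\|$. The orthogonal component has norm at most $\sigma_{n+1}(Q)\|P_{\mathcal U^\perp}x\|$. Hence
$$\angle(Q^\top x,\mathcal V)\le\angle(x,\mathcal U).$$
Apply this to $Q=W_1\hat{\mathcal H}W_2$ and to its transpose. The classical weights change angles by $O(N^{-1/3})$. For $x\in\operatorname{range}\Gamma_f$ and $x'\in\operatorname{range}L_p^\top$, we obtain
$$\max\big\{\angle(\hat{\mathcal H}^\top x,\operatorname{range}L_p^\top),\ \angle(\hat{\mathcal H}x',\operatorname{range}\Gamma_f)\big\}\le\theta_\Gamma+\theta_L+O(N^{-1/3}). \tag{C.2}$$
In each of two cases, we show that one of these angles is bounded below with probability at least $1-\delta$.

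Suppose first that $N\sigma_n(\mathcal H)^2\le p$. Let $x$ be a unit left singular vector for $\sigma_n(\mathcal H)$. Since $\mathbb E\|Z^\top x\|^2=2p$, Markov's inequality and Lemma 2(b) give $\sqrt N\|\hat{\mathcal H}^\top x\|\lesssim\sqrt p$.

The first $p$ coordinates of $\sqrt N\hat{\mathcal H}^\top x$ equal $\mathsf H_{fp}(\eta)^\top x+O(N^{-1/7})$. The leading term has mean square $p$, so by Lemma 3(b) their norm is $\gtrsim\sqrt p$. Every vector in $\operatorname{range}L_p^\top$ vanishes on these coordinates. The first angle in (C.2) is therefore bounded below.

Suppose next that $N\sigma_n(\mathcal H)^2>p$. If $N\gamma^2\le c\tau^\alpha$ with $c$ small, then (C.1) forces $p\le\tau^\alpha/2$ and $h\ge\tau^\alpha$. Hence $f\ge\tau^\alpha/2\ge2n$ and $N\|g\|_2^2\lesssim f$.

Let $x'$ be the coordinate vector of the most recent past input. It lies in $\operatorname{range}L_p^\top$ because $0$ is a pole. Moreover,
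$$\sqrt N\hat{\mathcal H}x'=\sqrt N(g_i)_{i<f}+(\xi_i)_{i<f}+O(N^{-1/7}).$$
By Markov's inequality, this vector has norm $\lesssim\sqrt f$. The first term lies in $\operatorname{range}\Gamma_f$. The component of $(\xi_i)_{i<f}$ orthogonal to that range has mean square $f-n\ge f/2$. By Lemma 3(b), the second angle in (C.2) is bounded below. This proves (b). ∎

## Appendix D: Proof of Theorem 4

The upper bound follows from (5), because $D_\infty\mathsf H(g')D_\infty$ has rank at most $n-1$ whenever $g'$ has order at most $n-1$.

For the lower bound, we use the Hilbert space with norm
$$\|\varphi\|_*^2=\sum_i|\varphi_i|^2/d_i^2,\qquad\varphi(z)=\sum_i\varphi_iz^i.$$
Its reproducing kernel is $K(z,w)=(1-z\bar w)^{-1/2}$, and $\|k_\lambda\|_*=1$. All functions whose $*$-norm we take are analytic near the closed unit disc.

*Step 1 (Two forms of the norm).* Induction on $i$ with the beta integral gives
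$$d_i^{-2}=1+\frac12\int_0^1(1-s^i)(1-s)^{-3/2}\,ds.$$
Therefore
$$\|\varphi\|_*^2=\|\varphi\|_2^2+\frac12\int_0^1\frac{\|\varphi\|_2^2-\|\varphi(\sqrt s\,\cdot)\|_2^2}{(1-s)^{3/2}}\,ds. \tag{D.1}$$
The numerator equals half the mean of $|\varphi(e^{\mathrm i\theta})-\varphi(e^{\mathrm i\theta'})|^2$ against the Poisson kernel $P_s(\theta-\theta')$. Thus, for a positive measure $\nu$ on pairs of points of the unit circle,
$$\|\varphi\|_*^2=\|\varphi\|_2^2+\iint|\varphi(\zeta)-\varphi(\zeta')|^2\,d\nu. \tag{D.2}$$

*Step 2 (Blaschke products).* We claim that a Blaschke product $\beta$ of degree $m$ satisfies
$$\|\beta\varphi\|_*^2\le(m+1)\|\varphi\|_*^2. \tag{D.3}$$
For one factor, put $x=b_\lambda(z)\overline{b_\lambda(w)}$. The identity
$$1-x=\frac{(1-|\lambda|^2)(1-z\bar w)}{(1-\bar\lambda z)(1-\lambda\bar w)}$$
gives $K(z,w)=k_\lambda(z)\overline{k_\lambda(w)}(1-x)^{-1/2}$. Since $2d_i^2\ge d_{i-1}^2$, the series of $(2-x)(1-x)^{-1/2}$ has nonnegative coefficients. Hence $(2-x)K$ is a positive semidefinite kernel. By the multiplier criterion [22], this is equivalent to (D.3) for $\beta=b_\lambda$.

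In general, (D.1) expresses $\|\beta\varphi\|_*^2-\|\varphi\|_*^2$ as the integral of $(1-|\beta|^2)|\varphi|^2$ against a fixed positive measure on the disc. Since $1-|\beta|^2\le\sum_j(1-|b_{\lambda_j}|^2)$, where the sum runs over the factors of $\beta$, the claim follows from the case of one factor.

*Step 3 (An outer function).* Let $\lambda_1,\dots,\lambda_n$ be the poles of $g$, and put
$$b=\prod_jb_{\lambda_j},\qquad a=\sum_jk_{\lambda_j}.$$
Then $a$ has real coefficients and $\|a\|_*\le n$. On the closed disc, each $k_{\lambda_j}$ has argument in $(-\pi/4,\pi/4)$. So $a$ has no zeros there, and $|k_{\lambda_j}/a|\le\sqrt2$.

Write $k=k_{\lambda_j}$, and let primes denote values at a second point of the circle. Then
$$\frac{k^2}a-\frac{k'^2}{a'}=(k-k')\Big(\frac ka+\frac{k'}{a'}\Big)-\frac ka\,\frac{k'}{a'}\,(a-a').$$
The modulus is at most $2\sqrt2|k-k'|+2|a-a'|$, and also $|k^2/a|\le\sqrt2|k|$. By (D.2), $\|k^2/a\|_*\le2\sqrt2+2n\le5n$. By (D.3), the Takenaka functions of $b$ therefore satisfy
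$$\|t_j/a\|_*\le5n^{3/2}. \tag{D.4}$$

*Step 4 (Interpolation).* Write $g[\varphi]=\sum_kg_k\varphi_k$. By the Cayley–Hamilton theorem, this functional vanishes on $bH^2$. In the $*$-orthonormal basis $d_iz^i$, the bilinear form $g[\varphi\psi]$ has the real symmetric matrix $Q=D_\infty\mathsf H(g)D_\infty$.

Put $\sigma=\sigma_n(Q)$, and let $\varphi_0$ correspond to a real unit eigenvector with eigenvalue $\pm\sigma$. This vector lies in the range of $Q$, so $\varphi_0$ is analytic near the closed disc. It is not in the kernel of $Q$, so $b$ does not divide $\varphi_0$.

Apply Lemma 6 to $\varphi_0/a$. It gives $s>0$ and a real Blaschke product $\beta$ of degree at most $n-1$ such that $b$ divides $s\beta a-\varphi_0$. This difference lies in the kernel of $Q$ and is therefore $*$-orthogonal to $\varphi_0$. Hence $s\|\beta a\|_*\ge1$. For every $\psi$, using (D.3),
$$|g[\beta a\psi]|=\frac{|g[\varphi_0\psi]|}s\le\sigma\|\beta a\|_*\|\psi\|_*\le n^{3/2}\sigma\|\psi\|_*.$$
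Taking $\psi=t_j/a$ and using (D.4) gives $|g[\beta t_j]|\le5n^3\sigma$.

*Step 5 (The reduced model).* Let $P$ be the orthogonal projection of $H^2$ onto $H^2\ominus\beta H^2$, and define $g'\in\ell_2$ by $g'[\varphi]=g[P\varphi]$. This sequence is real. It annihilates $\beta H^2$, so it obeys a recurrence of order at most $n-1$.

The distance $\|g-g'\|_2$ is the norm of the functional $\psi\mapsto g[\beta\psi]$ on $H^2$. This functional vanishes on $bH^2$. Consequently
$$\mu(g)^2\le\|g-g'\|_2^2=\sum_{j=1}^n|g[\beta t_j]|^2\le25n^7\sigma^2.\qquad∎$$

## Appendix E: Proof of Theorem 5

Both $2p$ and $\operatorname{cond}(W_1)\operatorname{cond}(W_2)\lesssim\sqrt p$ are at most $N^{1/9}$ for $N\ge N_0$, so the design is admissible. Lemma 4 gives $\sum_{l\ge p}|g_l|\le1/N$, so Lemma 2(a) applies.

*Step 1 (Signal).* The entries of $D_\infty\mathsf H(g)D_\infty$ outside its leading $p\times p$ block have $i+j\ge p$. By (5), their Frobenius norm is at most $1/N$. Theorem 4 and $\gamma\ge N^{-1/2}$ then give $\sigma_n(W_1\mathcal HW_2)\gtrsim\gamma$.

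*Step 2 (Reduction to Hankel noise).* For $\zeta\in\{\bar\eta,\xi\}$ and $|s|<p$, put $H^{\zeta,s}=(\zeta_{i+j+s})_{i,j<p}$, with $\zeta_l=0$ for $l<0$. Expand $\Sigma^{-1}$ by diagonals. Each of the two blocks of $\bar Z\Sigma^{-1}$ then has the form
$$\sum_{\zeta,s}H^{\zeta,s}\Lambda_{\zeta,s},$$
where the $\Lambda_{\zeta,s}$ are diagonal and $\sum\|\Lambda_{\zeta,s}\|\le4$ by (A.2). These matrices commute with $D$. It therefore suffices to bound $\|DH^{\zeta,s}D\|$ uniformly in $\zeta$ and $s$.

*Step 3 (Dyadic decomposition).* Let $H_q$ retain the entries of $H^{\zeta,s}$ with $i+j\in I_q=[2^q-1,2^{q+1}-1)$. A Hankel matrix is bounded by the supremum of its symbol, so
$$\|H_q\|\le\sup_\theta\Big|\sum_{l\in I_q}\zeta_{l+s}e^{\mathrm il\theta}\Big|.$$
For nonnegative indices, $\bar\eta$ and $\xi$ have the same covariances as $\bar y$ and $u$, whose spectral densities are at most $2$. For fixed $\theta$, the sum is thus a centered quadratic Gaussian expression with variance at most $2^{q+1}$.

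By Bernstein's inequality for trigonometric polynomials, the supremum is at most twice the maximum over a grid of $O(2^q)$ points. Lemma 3(a) gives $\|H_q\|\lesssim2^{q/2}\log N$ for all $q,s,\zeta$, with probability at least $1-1/N$.

Let $\Pi$ project onto the indices at least $(2^q-1)/2$. Every nonzero entry of $H_q$ has such a row or column index, so $H_q=\Pi H_q+(I-\Pi)H_q\Pi$. Hence
$$\|DH_qD\|\le2\|D\Pi\|\,\|H_q\|\lesssim2^{q/4}\log N.$$
Sum over $2^q\le2p$ and apply Lemma 2(a) to obtain
$$\sqrt N\|W_1(\hat{\mathcal H}-\mathcal H)W_2\|\lesssim p^{1/4}\log N\lesssim\tau^{1/4}\log^{5/4}N. \tag{E.1}$$
With Step 1, this proves the bound on $\kappa$.

*Step 4 (Impulse response).* Apply the Cauchy–Schwarz inequality on each antidiagonal. Then use Lemma 1 and the fact that $\hat\Gamma\hat L-\mathcal H$ has rank at most $2n$. This gives
$$\sum_{k<p}|\check g_k-g_k|^2\le\|D(X-\mathsf H_{pp}(g))D\|_F^2\le8n\|W_1(\hat{\mathcal H}-\mathcal H)W_2\|^2.$$
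The tail of $g$ adds at most $N^{-2}$, and (E.1) completes the proof. ∎

## Appendix F: Technical Lemmas

**Lemma 3** ([23, Ch. 6], [24]). There are universal constants $c_1,c_2>0$ with the following properties.

(a) If $Q$ is a polynomial of degree at most two in Gaussian variables, or an $L^2$ limit of such polynomials, then $\mathbb P(|Q|>t\|Q\|_{L^2})\le2e^{-c_1t}$.

(b) If $Q\ge0$ is a nonzero polynomial of degree at most four in Gaussian variables, then $\mathbb P(Q\le\epsilon\,\mathbb EQ)\le c_2\epsilon^{1/4}$.

**Lemma 4.** If $g$ has order $m\le n$ and poles of modulus at most $1-1/\tau$, then for every $p\ge0$,
$$\sum_{k\ge p}|g_k|\lesssim\sqrt\tau\,e^{-p/(3\tau)}\|g\|_2.$$

*Proof:* Write $\sum_kg_kz^k=P(z)/\prod_j(1-\lambda_jz)$ with $\deg P<m$. This equals $\prod_jb_{\bar\lambda_j}(z)$ times $P(z)/\prod_j(z-\bar\lambda_j)$. The last function is analytic outside the disc and vanishes at infinity. Its $L^2$ mean on $|z|=R:=1+1/(2\tau)$ is therefore at most $\|g\|_2$.

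On that circle, each Blaschke factor has modulus at most $(R-r)/(1-rR)\le3$. Hence $\sum_k|g_k|^2R^{2k}\le9^m\|g\|_2^2$. Apply the Cauchy–Schwarz inequality and $\log R\ge1/(3\tau)$. ∎

**Lemma 5.** Let $v$ be a fixed real stable system of order $q\ge1$. Let $w$ be real of order $m$, with poles of modulus at most $1-1/\tau$. Suppose that
$$\|w\|_2\le\Lambda,\qquad\|w\|_\infty\le\Lambda/\sqrt\tau,\qquad\sigma_m(\mathsf H(w))\ge\sqrt\tau/\Lambda.$$
For $\tau\ge\tau_0$, the sum $v+w$ has order $q+m$ and margin at least $c_0>0$. Here $\tau_0$ and $c_0$ depend only on $v$, $m$ and $\Lambda$.

*Proof:* Let the columns of $U_0$ and $U_1$ be orthonormal bases of the ranges of $\mathsf H(v)$ and $\mathsf H(w)$. The columns of $U_0$ have $\ell_1$ norm $O(1)$. By Lemma 4, those of $U_1$ have $\ell_1$ norm $O(\sqrt\tau)$. Put
$$P=\begin{bmatrix}U_0&\tau^{-1/4}U_1\end{bmatrix}.$$
For columns $a,a'$ of $P$, the corresponding entry of $P^\top\mathsf H(x)P$ is $\langle x,a*a'\rangle$. By Young's inequality, $\|a*a'\|_2$ is $O(1)$ when both columns belong to the same block, and $O(\tau^{-1/4})$ otherwise. In particular, $\|P^\top\mathsf H(x)P\|\lesssim\|x\|_2$.

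Furthermore, $\|U_0^\top\mathsf H(w)U_0\|\lesssim\|w\|_\infty$ and $\|\mathsf H(v)\|=O(1)$. Therefore
$$P^\top\mathsf H(v+w)P=\operatorname{diag}\big(U_0^\top\mathsf H(v)U_0,\ \tau^{-1/2}U_1^\top\mathsf H(w)U_1\big)+O(\tau^{-1/4}).$$
For large $\tau$, the least singular value of this matrix is bounded below. Hence $v+w$ has order $q+m$. If $x'$ has smaller order, then $P^\top\mathsf H(x')P$ is singular, and so $\|v+w-x'\|_2\gtrsim1$. ∎

**Lemma 6** (Nevanlinna–Pick interpolation [19]). Let $b$ be a Blaschke product of degree $n$, and let $\varphi\in H^\infty\setminus bH^\infty$. The coset $\varphi+bH^\infty$ has a unique element of least supremum norm. It has the form $s\beta$, where $s>0$ and $\beta$ is a Blaschke product of degree at most $n-1$. By uniqueness, $\beta$ has real Taylor coefficients whenever $b$ and $\varphi$ do.
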